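# A Sample Complexity Lower Bound for (Fidelity) Quantum State Tomography with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$, dimension-$d$ quantum state has $D=2rd-r^2-1$ real parameters. We show that learning it to fidelity $1-\epsilon$ takes $\Omega(rd/\epsilon)$ copies even if the learner is told the exact values of any $0.99D$ continuous functions of the state. For trace distance $\delta$ the bound is $\Omega(rd/\delta^2)$. This strengthens the lower bounds of Yuen and of Scharnhorst, Spilecki and Wright, in which the learner is told nothing. When the best possible $k$ parameters are revealed and $\epsilon$ is small, the sample complexity is $(D-k)/\epsilon$ up to a logarithmic factor. That factor is absent at full rank and cannot be removed for pure states.

## 1 Background

Let $\mathcal D$ be the set of states on $\mathbb C^d$ of rank at most $r$, where $d\ge2$ and $1\le r\le d$. Its real dimension is $D=2rd-r^2-1$. A tomography algorithm measures $n$ copies of an unknown $\rho\in\mathcal D$, jointly if it wishes, and returns a state $\sigma$. *Fidelity tomography* asks for $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2\ge1-\epsilon$. *Trace distance tomography* asks for $\frac12\|\rho-\sigma\|_1\le\delta$. Matrix norms are Schatten norms and logarithms are natural.

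Haah et al. [1] determined both sample complexities up to logarithmic factors. Yuen [2] proved the lower bound $\Omega(rd/\epsilon)$ for fidelity by a reduction to pure states. Scharnhorst, Spilecki and Wright [3] supplied the constant-probability pure state bound which that reduction needs. They also proved the stronger bound $\Omega(rd/\delta^2)$ for trace distance, matching O'Donnell and Wright [4]. Pelecanos, Spilecki and Wright [5] showed that $O(rd/\epsilon)$ copies suffice for fidelity, at any constant success probability; see also [6]. Larger lower bounds are known for weaker learners, who measure few copies at a time [7, 8].

We prove that the bounds of [2, 3] hold against a much stronger learner. *Side information of dimension $k$* is a continuous map $f:\mathcal D\to Y$, where $Y$ is a compact metric space of covering dimension at most $k$. Any list of $k$ continuous real functions is an example: eigenvalues, matrix entries, expectation values, entropies of marginals, and so on. The learner receives $f(\rho)$ to infinite precision, and its measurement may depend on this value in any way. Success probabilities are worst-case over $\rho\in\mathcal D$.

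This notion of information comes from nonlinear approximation theory [9]. In tomography, Heinosaari, Mazzarella and Wolf [10] used topology to bound the number of measurement outcomes needed under prior information, in a setting without sampling error. The lower bounds in [1, 2, 3] use ensembles fixed in advance, and no such ensemble works here. Indeed, for any fixed prior, one continuous real function can locate the state to any desired accuracy outside a set of arbitrarily small probability.

Write
$$m=D-k,\qquad \ell=\log\Big(2+\frac{r(d-r)}{m}\Big),\qquad w=\frac{m+d}{rd}.$$
Below, $c$ and $C$ denote positive universal constants that may change from line to line.

**Theorem 1.** *Let $0\le k\le D-2$. Consider an algorithm that receives side information of dimension $k$ and $n$ copies of $\rho$.*

*(a) If it achieves fidelity $1-\epsilon$ with probability at least $p$, where $0<\epsilon\le cw$, then*
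$$p\le2\exp(Cn\epsilon-cm/\ell).$$
*If $p\ge2/3$, then*
$$n\ge\frac c\epsilon\Big(1+\frac m\ell\Big).$$

*(b) If it achieves trace distance $\delta$ with probability at least $p$, where $0<\delta\le cw$, then the same conclusions hold with $\delta^2/w$ in place of $\epsilon$.*

Suppose $k\le(1-\gamma)D$ for a fixed $\gamma>0$. Then $m=\Theta(rd)$, and $\ell$ and $w$ are $\Theta(1)$. The bounds become $\Omega(rd/\epsilon)$ and $\Omega(rd/\delta^2)$, which are attainable with no side information at all. With a small constant fraction of these numbers of copies, the success probability is at most $2e^{-\Omega(rd)}$. The main theorems of [2, 3] follow by taking $k=0$.

Part (a) remains nearly optimal when all but a vanishing fraction of the parameters are revealed.

**Theorem 2.** *Let $0\le k<D$ and $0<\epsilon<1$.*

*(a) With suitable side information of dimension $k$, fidelity $1-\epsilon$ is achievable with probability $2/3$ from $O(m/\epsilon)$ copies.*

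*(b) If $r=1$, the same is possible from $C_\epsilon(1+m/\ell)$ copies, where $C_\epsilon$ depends only on $\epsilon$.*

Thus, for $\epsilon\le cw$, the sample complexity with the best side information is $\Theta((D-k)/\epsilon)$ whenever $m=\Omega(r(d-r))$. At full rank this covers every $k\le D-2$. For pure states and fixed small $\epsilon$ it is $\Theta(1+m/\log(2+d/m))$, so the logarithm in Theorem 1 is necessary.

## 2 The argument

The proof reduces a state identification problem *without* side information to tomography *with* it. We find exponentially many nearby states on which $f$ takes a single value. A tomography algorithm must tell these apart from the copies alone.

We use the Bures metric $d_{\mathrm B}=(2-2\sqrt F)^{1/2}$, which is the least distance between purifications. It satisfies $1-F\le d_{\mathrm B}^2\le2(1-F)$.

### 2.1 The reduction

Let $W$ be the real vector space of pairs $x=(H,B)$, where $H$ is a traceless Hermitian $r\times r$ matrix and $B\in\mathbb C^{(d-r)\times r}$. Its dimension is $D$. Set
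$$|x|^2=\|H\|_2^2+\|B\|_2^2,\qquad \|x\|_\infty=\max(\|H\|_\infty,\|B\|_\infty).$$
For $x$ in $K=\{x:\|x\|_\infty\le1/2\}$, define
$$A_x=\begin{pmatrix}I\\B\end{pmatrix}(I+H)^{1/2},\qquad z_x=\|A_x\|_2^2,\qquad \rho_x=\frac{A_xA_x^\dagger}{z_x}.$$
We need three facts about these states.

**Proposition 3.** *The nonzero eigenvalues of $\rho_x$ lie in $[1/(4r),2/r]$. For distinct $x,x'\in K$, both $r\|\rho_x-\rho_{x'}\|_2$ and $\sqrt r\,d_{\mathrm B}(\rho_x,\rho_{x'})$ lie between $c|x-x'|$ and $C|x-x'|$. Moreover,*
$$\|\rho_x-\rho_{x'}\|_1\ge\frac{c\,|x-x'|^2}{r\,\|x-x'\|_\infty}.$$

**Proposition 4.** *There is a universal $c_0>0$ with the following property. Let $f$ have dimension $k\le D-2$, let $0<t\le1/2$, and put $R=c_0t\sqrt{rw}$. Then there are $N\ge e^{m/8}$ points $x_1,\dots,x_N\in W$ with*
$$\|x_i\|_\infty\le t,\qquad R/4\le|x_i-x_j|\le2R\quad(i\ne j),\qquad f(\rho_{x_1})=\dots=f(\rho_{x_N}).$$

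**Proposition 5.** *Let $x_1,\dots,x_N\in K$ satisfy $N\ge e^{m/8}$ and $|x_i-x_1|\le2R$, and put $L=nR^2/r$. Suppose that, for every $i$, a fixed measurement returns $i$ on input $\rho_{x_i}^{\otimes n}$ with probability at least $p$. Then $p\le2\exp(CL-cm/\ell)$. If $p\ge2/3$, then $L\ge c(1+m/\ell)$.*

*Proof of Theorem 1.* Let $\mathcal A$ be the tomography algorithm. Take the points of Proposition 4, for a value of $t$ chosen below, and let $y$ be the common value of $f$. Define an identification algorithm $\mathcal B$:

1. Run $\mathcal A$ on the $n$ input copies with the fixed side information $y$, obtaining $\sigma$.
2. Return an index $i$ for which $\rho_{x_i}$ is closest to $\sigma$, in Bures distance for (a) and in trace distance for (b).

For (a), Proposition 3 gives $d_{\mathrm B}(\rho_{x_i},\rho_{x_j})\ge ct\sqrt w$. Choose $t=C_1\sqrt{\epsilon/w}$, with $C_1$ so large that this exceeds $2\sqrt{2\epsilon}$. The hypothesis $\epsilon\le cw$ ensures $t\le1/2$. Now $\mathcal B$ is correct whenever $\mathcal A$ succeeds. Proposition 5 applies with $L=c_0^2nt^2w=O(n\epsilon)$.

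For (b), Proposition 3 gives $\|\rho_{x_i}-\rho_{x_j}\|_1\ge cR^2/(rt)=cc_0^2tw$. This exceeds $4\delta$ for $t=C_1\delta/w$ with $C_1$ large, and $\delta\le cw$ ensures $t\le1/2$. Again $\mathcal B$ is correct whenever $\mathcal A$ succeeds, and now $L=O(n\delta^2/w)$. ∎

### 2.2 Distances between the states

*Proof of Proposition 3.* Primes denote quantities attached to $x'$. Write $z=z_x$ and $\Delta=\rho_x-\rho_{x'}$.

The squared singular values of $A_x$ lie in $[1/2,15/8]$, and $z=r+\operatorname{Tr}B(I+H)B^\dagger\in[r,2r]$. This gives the eigenvalue bounds.

The square root is $1$-Lipschitz in $\|\cdot\|_2$ on matrices that are at least $I/2$. Hence $\|A_x-A_{x'}\|_2\le C|x-x'|$. Read as a vector, $A_x/\sqrt z$ purifies $\rho_x$, so $d_{\mathrm B}(\rho_x,\rho_{x'})\le C|x-x'|/\sqrt r$.

If $G,G'$ are the matrices of two closest purifications, then $\Delta=(G-G')G^\dagger+G'(G-G')^\dagger$. Therefore
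$$\|\Delta\|_2\le2\sqrt{2/r}\;d_{\mathrm B}(\rho_x,\rho_{x'}).$$
Both two-sided estimates will follow once we show $|x-x'|\le Cr\|\Delta\|_2$.

The upper left block of $\rho_x$ is $\alpha=(I+H)/z$, and the lower left block is $B\alpha$. We have $\|\alpha^{-1}\|_\infty\le4r$ and $\operatorname{Tr}\alpha=r/z$. The identities
$$B-B'=\big[(B\alpha-B'\alpha')-B'(\alpha-\alpha')\big]\alpha^{-1},$$
$$H-H'=z(\alpha-\alpha')+\frac zr\operatorname{Tr}(\alpha'-\alpha)\,(I+H')$$
give $\|B-B'\|_2\le6r\|\Delta\|_2$ and $\|H-H'\|_2\le5r\|\Delta\|_2$, as required.

Finally, let $P=A_xA_x^\dagger$. The product rule gives $\|P-P'\|_\infty\le C\|x-x'\|_\infty$. Since $P-P'$ has rank at most $2r$, also $|z-z'|\le Cr\|x-x'\|_\infty$. From
$$\Delta=\frac{P-P'}z+\frac{z'-z}{z}\rho_{x'}$$
we get $\|\Delta\|_\infty\le C\|x-x'\|_\infty/r$. The last claim follows from $\|\Delta\|_1\ge\|\Delta\|_2^2/\|\Delta\|_\infty$. ∎

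### 2.3 Many states share their side information

Waist inequalities, beginning with Gromov's [11], say that a continuous map to a low-dimensional space has a large fiber; see [12, 13] for variants. We need a version that produces separated points inside one ball, with constants independent of the dimension. We prove it by bounding Morse indices, in the manner of Andreotti and Frankel [14].

Cohomology is Čech cohomology with $\mathbb Z/2$ coefficients. We use two standard facts.

- **Morse theory** [15, §3]. Suppose a regular superlevel set of a smooth Morse function is compact, and the Hessian has fewer than $j$ positive eigenvalues at each critical point in it. Then the set has the homotopy type of a CW complex of dimension less than $j$.
- **Leray's bound** [16, Ch. II]. Let $\Gamma\to Y$ be a continuous map of compact metric spaces, with $\dim Y\le k$. If the cohomology of every fiber vanishes in degrees at least $j$, then that of $\Gamma$ vanishes in degrees at least $k+j$. This follows from the Leray spectral sequence, since sheaf cohomology on $Y$ vanishes above degree $k$.

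**Lemma 6.** *Let $V$ be a subspace of a Euclidean space $W$, with orthogonal projection $\pi$. Let $S$ be the unit sphere of $V$, of dimension $q$. Let $s:S\to W$ be continuous with $\pi s(v)=v$. Let $g:S\to Y$ be a continuous map to a compact metric space with $\dim Y\le k<q$. Then some set $s(g^{-1}(y))$ contains at least $e^{(q-k)/4}$ points that lie in one ball of radius $1$ and have pairwise distances at least $1/4$.*

*Proof.* Put $j=q-k$ and suppose the conclusion fails. We will factor the inclusion $S\subset V\setminus\{0\}$ through a space with no cohomology in degree $q$.

We may assume that $g$ is onto. Let $F_y=s(g^{-1}(y))$, and let $T_y$ be a maximal subset of $F_y$ with pairwise distances at least $1/4$. The set
$$U_y=\{y':\text{every point of }F_{y'}\text{ is at distance less than }1/4\text{ from }T_y\}$$
contains $y$. It is open, because its complement is the image of a compact subset of $S$.

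Take a finite subcover $\{U_{y_i}\}$ and a subordinate partition of unity $\{\chi_i\}$. Define
$$\mu_y=\sum_i\chi_i(y)\sum_{a\in T_{y_i}}\delta_a,\qquad Z_y(x)=\int(1-|x-a|^2)_+^{2j+1}\,d\mu_y(a),$$
where $\delta_a$ is a unit point mass. By our assumption, $\mu_y$ gives mass at most $e^{j/4}$ to each unit ball. The function $Z_y(x)$ is jointly continuous, is $C^2$ in $x$, and vanishes for $x$ outside a fixed bounded set. With $\tau=(15/16)^{2j+1}$, the set
$$\Gamma=\{(y,x)\in Y\times W:Z_y(x)\ge\tau\}$$
is therefore compact.

For every $v\in S$ we have $(g(v),s(v))\in\Gamma$, by the definition of the sets $U_{y_i}$. If $\pi x=0$, then $|x-a|\ge|\pi a|=1$ for all $a\in s(S)$, so $Z_y(x)=0$. Hence the inclusion factors as
$$S\longrightarrow\Gamma\longrightarrow V\setminus\{0\},\qquad v\mapsto(g(v),s(v)),\quad(y,x)\mapsto\pi x.$$
The inclusion is a homotopy equivalence, so $H^q(\Gamma)\ne0$.

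Now fix $(y,x)\in\Gamma$ and write $I_\nu=\int(1-|x-a|^2)_+^\nu\,d\mu_y(a)$. Then $I_{2j}\ge I_{2j+1}\ge\tau$. Hölder's inequality on the unit ball about $x$ gives
$$\frac{I_{2j-1}}{I_{2j}}\le\Big(\frac{e^{j/4}}{I_{2j}}\Big)^{1/(2j)}\le\Big(e^{1/4}(16/15)^3\Big)^{1/2}<\frac54,$$
because $e^{1/4}(16/15)^3<1.56<25/16$. Differentiating twice, the trace of the Hessian of $Z_y$ at $x$ over any $j$-dimensional subspace is at most
$$2(2j+1)\big[-jI_{2j}+4j(I_{2j-1}-I_{2j})\big]=2j(2j+1)\,(4I_{2j-1}-5I_{2j})<0.$$

For fixed $y$, compactness shows that these traces stay uniformly negative on $\{Z_y\ge\tau-\eta\}$ for all small $\eta>0$. On a large ball, approximate $Z_y$ in $C^2$ by a smooth Morse function. If the approximation is close enough, it has a regular superlevel set lying between $\{Z_y\ge\tau-\eta/2\}$ and $\{Z_y\ge\tau-\eta\}$, and its Hessian has fewer than $j$ positive eigenvalues there. By Morse theory, that set has no cohomology in degrees at least $j$.

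Halving $\eta$ repeatedly gives nested compact sets with intersection $\{Z_y\ge\tau\}$. By continuity of Čech cohomology, this intersection also has no cohomology in degrees at least $j$. It is the fiber of $\Gamma\to Y$ over $y$. Leray's bound now gives $H^q(\Gamma)=0$, a contradiction. ∎

To apply the lemma, we need a large sphere that lifts to the ball of radius $t$ for $\|\cdot\|_\infty$. We use the low $M^*$ estimate of Pajor and Tomczak-Jaegermann [17]. For a symmetric convex body $Q\subset\mathbb R^D$ and $1\le h<D$, it provides a subspace $V$ of codimension $h$ such that
$$\max_{v\in Q\cap V}|v|\le\frac C{\sqrt h}\,\mathbb E\max_{v\in Q}\langle G,v\rangle,$$
where $G$ is a standard Gaussian vector.

*Proof of Proposition 4.* Let $\|\cdot\|_*$ be the norm on $W$ dual to $\|\cdot\|_\infty$, and let $Q$ be its unit ball. The expectation above equals $\mathbb E\|G\|_\infty$, which is at most $C\sqrt d$ by the usual operator norm bound for Gaussian matrices. Also $\|v\|_*\ge|v|$ for every $v$.

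Take $h=\lfloor m/2\rfloor-1$, with $V=W$ if $h=0$. For all $v\in V$,
$$\|v\|_*\ge\max\big(1,c\sqrt{h/d}\big)|v|\ge2c_0\sqrt{1+m/d}\;|v|=2c_0\sqrt{rw}\;|v|,$$
for a suitable universal $c_0$. Comparing support functions, the projection of $\{\|x\|_\infty\le t/2\}$ onto $V$ contains the Euclidean ball of radius $R=c_0t\sqrt{rw}$ in $V$.

Let $S$ be the sphere bounding this ball. Each $v_0\in S$ has a preimage $x_0$ with $\|x_0\|_\infty\le t/2$. Near $v_0$, the map $v\mapsto x_0+v-v_0$ is a right inverse of $\pi$ with values in $\{\|x\|_\infty\le t\}$. That set is convex, so a partition of unity glues these maps into a continuous $s:S\to W$ with $\pi s(v)=v$ and $\|s(v)\|_\infty\le t$.

Apply Lemma 6, rescaled by $R$, to $g(v)=f(\rho_{s(v)})$. Here $q-k=D-h-1-k\ge m/2$, which gives the required points. ∎

### 2.4 The states are hard to identify

*Proof of Proposition 5.* Write $x_i=(H_i,B_i)$ and $\rho_i=\rho_{x_i}$, and let $\{E_i\}$ be the measurement.

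We first remove the variation in $H$. The state $\rho_i'=\rho_{(H_1,B_i)}$ has the same support as $\rho_i$. With inverses taken on this support, Proposition 3 gives
$$\operatorname{Tr}\big[\rho_i^2(\rho_i')^{-1}\big]=1+\operatorname{Tr}\big[(\rho_i-\rho_i')^2(\rho_i')^{-1}\big]\le1+CR^2/r.$$
For states $\omega,\omega'$ with equal supports and $0\le E\le I$, Cauchy–Schwarz gives
$$(\operatorname{Tr}E\omega)^2\le\operatorname{Tr}(E\omega')\operatorname{Tr}\big[\omega^2(\omega')^{-1}\big].$$
Apply this to the $n$-th tensor powers and average over $i$:
$$p^2\le e^{CL}\cdot\frac1N\sum_i\operatorname{Tr}\big[E_i(\rho_i')^{\otimes n}\big].\tag{1}$$

Let $\psi_i$ be the purification of $\rho_i'$ obtained by normalizing $A_{(H_1,B_i)}$. The difference $A_{(H_1,B_i)}-A_{x_1}$ has zero upper block and squared norm at most $6R^2$. So all the $\psi_i$ lie in one space of dimension $M+1$, where $M=r(d-r)$, and
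$$1-|\langle\psi_1|\psi_i\rangle|^2\le6R^2/r.$$

Let $\kappa=\beta m/\ell$, for a constant $\beta\in(0,1/2]$. In the $n$-th symmetric power of this space, let $\Pi$ project onto the part with at most $\kappa$ tensor factors orthogonal to $\psi_1$. For $\psi_i^{\otimes n}$, the number of such factors is binomial with mean at most $6L$. Its exponential moment gives
$$\|(I-\Pi)\psi_i^{\otimes n}\|^2\le2^{-\kappa}e^{6L}.$$

The rank of $\Pi$ is at most $\binom{M+\lfloor\kappa\rfloor}{\lfloor\kappa\rfloor}$. Since $\ell\ge\log2>\beta$, we have $1+M/\kappa\le(\ell/\beta)e^\ell$. Consequently
$$\log\operatorname{rank}\Pi\le\kappa\log\big(e(1+M/\kappa)\big)\le\beta m\big(2+2\log(1/\beta)\big)\le m/16$$
for a small universal $\beta$.

Extend $E_i$ by the identity on the purifying registers. Splitting $\psi_i^{\otimes n}$ according to $\Pi$ gives
$$\operatorname{Tr}\big[E_i(\rho_i')^{\otimes n}\big]=\|E_i^{1/2}\psi_i^{\otimes n}\|^2\le2\operatorname{Tr}(E_i\Pi)+2\cdot2^{-\kappa}e^{6L}.$$
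The traces $\operatorname{Tr}(E_i\Pi)$ sum to $\operatorname{rank}\Pi$, and $N\ge e^{m/8}$. Thus (1) yields
$$p^2\le e^{CL}\big(2e^{-m/16}+2\cdot2^{-\beta m/\ell}e^{6L}\big),$$
which proves the first claim.

If $p\ge2/3$, the first claim gives $CL\ge cm/\ell-\log3$. Since $N\ge2$, we also have
$$\frac13\le\frac12\|\rho_1^{\otimes n}-\rho_2^{\otimes n}\|_1\le\sqrt{1-F(\rho_1,\rho_2)^n}\le\sqrt n\,d_{\mathrm B}(\rho_1,\rho_2)\le C\sqrt L.$$
Together these give $L\ge c(1+m/\ell)$. ∎

### 2.5 Side information that helps

We turn to Theorem 2. Part (a) uses the following lemma.

**Lemma 7.** *Let $\mathcal F$ be a known compact set of states in a real affine space of dimension $g\ge1$. Then $O(g/\epsilon)$ copies suffice to learn any $\rho\in\mathcal F$ to fidelity $1-\epsilon$ with probability $2/3$.*

*Proof.* Following Le Cam's localization idea [18], we repeatedly halve the diameter. Suppose $\mathcal F$ has Bures diameter at most $s$.

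Draw $\rho$ from a prior $\mu$ on $\mathcal F$. Put $\bar\rho=\mathbb E\rho$ and $X=\mathbb E\rho^{\otimes n}$, and work on the support of $\bar\rho$. Let $\sigma$ be the outcome of the pretty good measurement $X^{-1/2}\sigma^{\otimes n}X^{-1/2}\,d\mu(\sigma)$, completed arbitrarily off the support of $X$. Then $\sigma$ also has law $\mu$.

Mishra, Lami and Wilde [19] showed that this measurement has at most twice the optimal mean square error. We derive the form we need. For a real continuous function $\phi$, put $X_\phi=\mathbb E[\phi(\rho)\rho^{\otimes n}]$. For any Hermitian $O$,
$$\mathbb E[\phi(\rho)\phi(\sigma)]=\|X^{-1/4}X_\phi X^{-1/4}\|_2^2\ge2\operatorname{Tr}X_\phi O-\|X^{1/4}OX^{1/4}\|_2^2\ge2\operatorname{Tr}X_\phi O-\operatorname{Tr}XO^2.$$
Hence
$$\mathbb E(\phi(\rho)-\phi(\sigma))^2\le2\,\mathbb E\operatorname{Tr}\big[\rho^{\otimes n}(O-\phi(\rho))^2\big].\tag{2}$$

Define $\|\Delta\|_{\bar\rho}=\max\{\operatorname{Tr}\Delta J:J=J^\dagger,\ \operatorname{Tr}\bar\rho J^2\le1\}$, which is a Euclidean norm. The differences $\rho-\sigma$ lie in a space of dimension at most $g$. On that space, $\|\Delta\|_{\bar\rho}^2=\sum_a(\operatorname{Tr}\Delta J_a)^2$ for at most $g$ observables with $\operatorname{Tr}\bar\rho J_a^2=1$. Apply (2) with $\phi(\rho)=\operatorname{Tr}\rho J_a$ and with $O$ the average of $J_a$ over the $n$ copies. Summing over $a$ gives
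$$\mathbb E\|\rho-\sigma\|_{\bar\rho}^2\le2g/n.$$

We now compare this norm with $d_{\mathrm B}$. By Fuchs and Caves [20], there is a basis in which the diagonals $(p_i)$ and $(q_i)$ of $\rho$ and $\sigma$ satisfy $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2=d_{\mathrm B}(\rho,\sigma)^2$. Let $J$ be diagonal in this basis, with entries
$$u_i=\frac{\sqrt{p_i}-\sqrt{q_i}}{\sqrt{p_i}+\sqrt{q_i}},$$
where $0/0=0$. Then $\operatorname{Tr}(\rho-\sigma)J=d_{\mathrm B}(\rho,\sigma)^2$. The diagonal $(\bar p_i)$ of $\bar\rho$ satisfies
$$\sqrt{\bar p_i}\,|u_i|\le|\sqrt{\bar p_i}-\sqrt{p_i}|+|\sqrt{p_i}-\sqrt{q_i}|.$$
Monotonicity and concavity of $\sqrt F$ then give
$$(\operatorname{Tr}\bar\rho J^2)^{1/2}\le d_{\mathrm B}(\rho,\bar\rho)+d_{\mathrm B}(\rho,\sigma)\le2s.$$
So $d_{\mathrm B}(\rho,\sigma)^2\le2s\|\rho-\sigma\|_{\bar\rho}$. With $n=O(g/s^2)$ copies we obtain $\mathbb E\,d_{\mathrm B}(\rho,\sigma)^2\le s^2/1000$.

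This holds for every prior. Measurements with outcomes in $\mathcal F$ form a weakly compact convex set, and the loss is continuous. By the minimax theorem, one measurement achieves the bound for every $\rho\in\mathcal F$. By Markov's inequality, its outcome is within $s/12$ of $\rho$ with probability above $3/4$.

Repeat this measurement $O(\log(1/\zeta))$ times, and select an outcome within $s/6$ of a majority of the outcomes. With probability at least $1-\zeta$, such an outcome exists and is within $s/4$ of $\rho$. Intersecting $\mathcal F$ with the closed ball of that radius leaves diameter at most $s/2$.

Perform these steps on fresh copies with $s=2^i\sqrt\epsilon$ and $\zeta=2^{-i}/3$. Start at the least $i$ for which $s\ge\sqrt2$ and finish at $i=1$. The final set has diameter at most $\sqrt\epsilon$, and we output any member. The total number of copies is $\sum_iO(gi4^{-i}/\epsilon)=O(g/\epsilon)$. ∎

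*Proof of Theorem 2(a).* Write $\rho$ in blocks $\rho_{ij}$ for a splitting $\mathbb C^d=\mathbb C^b\oplus\mathbb C^{d-b}$. Let $b_0=\min(r,\lfloor d/2\rfloor)$, so that $b_0\ge r/3$.

Suppose first that $m\le b_0^2$. Take $b=\lceil\sqrt m\rceil$ and
$$f(\rho)=(\rho_{22},\ \rho_{12}^\dagger\rho_{12}).$$
This polynomial map is invariant under conjugation by $U\oplus I$ for $U\in U(b)$. Since $b\le b_0$, the states with $\operatorname{rank}\rho_{12}=b$ are dense in $\mathcal D$. The group acts freely on these states, so their image is a semialgebraic set of dimension at most $D-b^2\le k$. Taking the closure preserves semialgebraic dimension, which equals covering dimension by triangulation [21]. Thus $f$ is side information of dimension $k$.

The value of $f$ determines $\rho_{22}$, and determines $\rho_{12}$ up to left multiplication by a $b\times b$ unitary. Allowing $b^2$ further dimensions for $\rho_{11}$, each fiber lies in a real affine space of dimension at most $3b^2\le12m$. Lemma 7 applies.

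Otherwise $r^2\le9m$. Take $b=\lceil m/r\rceil$, so that $r(b+r)=O(m)$. If $b+r\ge d$, ordinary tomography [5, 6] already uses $O(m/\epsilon)$ copies. If $b+r<d$, take $f(\rho)=\rho_{22}$. Its image has dimension at most
$$2r(d-b)-r^2=D+1-2rb\le k.$$
The support of $\rho$ lies in the known space $\mathbb C^b\oplus\operatorname{range}\rho_{22}$, of dimension at most $b+r$. Ordinary tomography in that space uses $O(m/\epsilon)$ copies. ∎

For part (b), we choose $f$ so that, within each fiber, the otherwise known coordinates carry a faint encoding of the unknown ones. A single measurement outcome can then reveal many parameters. The last step, tomography inside an estimated subspace, is the device used by Yuen [2].

*Proof of Theorem 2(b).* Let $\eta=\epsilon/200$ and $\Lambda=10/\eta$. If $\ell<2\log\Lambda$, part (a) suffices. Otherwise put
$$b=\min\Big(m,\Big\lfloor\frac{\ell}{2\log\Lambda}\Big\rfloor\Big),\qquad\nu=\lceil m/b\rceil=O_\epsilon(1+m/\ell).$$

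By a volume bound, there are $T\le(9/\eta)^b$ unit vectors $e_1,\dots,e_T\in\mathbb C^b$ such that every unit vector $u$ has $|\langle e_a|u\rangle|^2>1-\eta$ for some $a$. For unit $u$, let $\varphi(u)\in\mathbb C^T$ be the normalization of the nonzero vector with entries
$$\langle e_a|u\rangle\,\big(|\langle e_a|u\rangle|^2-1+\eta\big)_+.$$
Extend it to $\mathbb C^b$ by $\varphi(\lambda u)=\lambda\varphi(u)$ for $\lambda\in\mathbb C$. The extension is well defined, continuous and norm preserving.

We have $\nu(b+T)\le m\Lambda^b\le me^{\ell/2}\le m(e^\ell-2)=d-1$. So we may write the unknown vector as $\psi=(u_1,\dots,u_\nu,v)$, where $u_i\in\mathbb C^b$ and $v\in\mathbb C^{d-\nu b}$ begins with $\nu$ blocks of length $T$. Set
$$y=v-\sqrt\eta\,\big(\varphi(u_1),\dots,\varphi(u_\nu),0\big),\qquad f(|\psi\rangle\langle\psi|)=yy^\dagger.$$
This map is continuous and does not depend on the phase of $\psi$. Its image has dimension at most $2(d-\nu b)-1\le k$. By choosing the phase of $\psi$, we may assume that the learner knows $y$. Let $\hat y_i$ be the normalized $i$-th block of $y$, or zero if that block vanishes.

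The learner proceeds as follows.

1. For each $i$, record a unit vector $u_i'$ with $|\langle\hat y_i|\varphi(u_i')\rangle|^2>1/2$, if one exists.
2. On each of $n_1=\lceil4\nu/\eta^2\rceil$ copies, measure which block is occupied. If it is the $i$-th block of $v$, test for the direction $\hat y_i$. If the test is negative, measure in the standard basis of $\mathbb C^T$, and on outcome $a$ record $e_a$ for block $i$.
3. Let $\mathcal S$ be the span of $(0,y)$ and the recorded vectors, each placed in the position of the corresponding $u_i$.
4. Project fresh copies onto $\mathcal S$, and run pure state tomography in $\mathcal S$ to infidelity $\eta$.

Fix $i$ with $u_i\ne0$, and put $\hat\varphi=\varphi(u_i)/|u_i|$. There are two cases.

If $|\langle\hat y_i|\hat\varphi\rangle|^2>1/2$, then Step 1 records some $u_i'$. The supports of $\hat\varphi$ and $\varphi(u_i')$ each carry more than half the squared norm of $\hat y_i$, so they share an index $a$. Both $u_i$ and $u_i'$ make an angle of sine less than $\sqrt\eta$ with $e_a$. Hence the squared distance from $u_i$ to $\mathbb Cu_i'$ is at most $4\eta|u_i|^2$.

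Otherwise, each copy in Step 2 yields block $i$ and an index in the support of $\hat\varphi$ with probability at least
$$\eta|u_i|^2\,\big|\langle\hat\varphi|(I-\hat y_i\hat y_i^\dagger)|\hat\varphi\rangle\big|^2\ge\eta|u_i|^2/4.$$
For any such index $a$, the squared distance from $u_i$ to $\mathbb Ce_a$ is at most $\eta|u_i|^2$.

Since also $|v-y|^2\le\eta$, we conclude that
$$\mathbb E\operatorname{dist}(\psi,\mathcal S)^2\le5\eta+\sum_i|u_i|^2e^{-n_1\eta|u_i|^2/4}\le5\eta+\frac{4\nu}{n_1\eta}\le6\eta.$$
With probability at least $9/10$, the squared distance is at most $60\eta<1/2$. In that event, Step 4 succeeds with probability $9/10$ from $O(\dim\mathcal S/\eta)$ copies. Its output then has infidelity at most $(\sqrt{60\eta}+\sqrt\eta)^2\le\epsilon$ with $\psi$. As $\dim\mathcal S\le1+\nu+n_1$, the total number of copies is $O_\epsilon(\nu)$. ∎

## 3 Conclusion

The lower bounds $\Omega(rd/\epsilon)$ and $\Omega(rd/\delta^2)$ survive the exact disclosure of any fixed fraction, below one, of the parameters of the state, under any continuous encoding. Whereas [1, 2, 3] fix their hard ensembles in advance, ours is found inside a fiber of the side information by a topological argument.

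Some restriction on $\epsilon$ in Theorem 1 is needed. Take $r=d$, and let $f(\rho)$ be $\rho$ with its smallest eigenvalue raised to equal the second smallest. Hermitian matrices with a repeated eigenvalue form a set of dimension $d^2-3=D-2$, so here $m=2$ and $w=\Theta(1/d)$. We have $f(\rho)\ge\rho$ and $\operatorname{Tr}f(\rho)\le d/(d-1)$. Normalizing $f(\rho)$ therefore gives fidelity at least $1-1/d$ with no copies.

Two questions remain: (a) whether the factor $\ell$ between Theorems 1(a) and 2(a) can be closed for every rank and accuracy when $m=o(r(d-r))$, and (b) whether the lower bound holds for exact expectation values of *adaptively* chosen observables. A proof of (b) would have to use more than continuity. Krieg, Novak and Ullrich [22] showed that $O(\log D)$ adaptive continuous queries locate a vector in $\mathbb R^D$ to arbitrary precision.

## References

[1] J. Haah, A. W. Harrow, Z. Ji, X. Wu, N. Yu. Sample-optimal tomography of quantum states. *IEEE Trans. Inf. Theory* 63, 2017.

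[2] H. Yuen. An improved sample complexity lower bound for (fidelity) quantum state tomography. *Quantum* 7:890, 2023.

[3] T. Scharnhorst, J. Spilecki, J. Wright. Optimal lower bounds for quantum state tomography. arXiv:2510.07699.

[4] R. O'Donnell, J. Wright. Efficient quantum tomography. *STOC*, 2016.

[5] A. Pelecanos, J. Spilecki, J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.

[6] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

[7] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

[8] A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.

[9] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

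[10] T. Heinosaari, L. Mazzarella, M. M. Wolf. Quantum tomography under prior information. *Commun. Math. Phys.* 318, 2013.

[11] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13, 2003.

[12] A. Akopyan, A. Hubard, R. Karasev. Lower and upper bounds for the waists of different spaces. arXiv:1612.06926.

[13] Q. Huo, K. Ouyang, R. Shi, M. Tsukamoto. Waist inequality and a Hurewicz-type theorem for mean dimension. arXiv:2611.22390.

[14] A. Andreotti, T. Frankel. The Lefschetz theorem on hyperplane sections. *Ann. of Math.* 69, 1959.

[15] J. Milnor. *Morse Theory*. Princeton University Press, 1963.

[16] R. Godement. *Topologie algébrique et théorie des faisceaux*. Hermann, 1958.

[17] A. Pajor, N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 1986.

[18] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 1973.

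[19] H. K. Mishra, L. Lami, M. M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. arXiv:2505.20447.

[20] C. A. Fuchs, C. M. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.* 3, 1995.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[22] D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? arXiv:2412.06468.
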